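# Strategyproof Distortion in Linear Social Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear social choice, voters and candidates are points of the $d$-dimensional simplex and utilities are inner products. Ge, Kehne, and Vorobeychik showed that sincere rankings then suffice to approximate the optimal welfare within a factor $O(\sqrt d)$, however many candidates there are. We ask how much of this guarantee survives when voters can misreport.

When candidate embeddings are known, we give a strategyproof rule with distortion $O(\sqrt{d\log d})$, which is optimal up to the logarithm. The rule uses cardinal ballots, and we prove that this is necessary: every strategyproof rule based on rankings has distortion $\Omega(d^{8/15})$. For lotteries over deterministic strategyproof rules, the optimal distortion is $d^{2/3}$ up to logarithmic factors. When embeddings are unknown, the optimal strategyproof distortion is $\Theta(d^{3/2})$, even with cardinal ballots, and random dictatorship attains it.

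## 1 Introduction

The *distortion* of a voting rule is the worst-case ratio between the best achievable welfare and the welfare the rule obtains (Procaccia and Rosenschein 2006). Classical bounds grow polynomially with the number $m$ of candidates. They say little about applications such as reinforcement learning from human feedback (RLHF), where $m$ is enormous but candidates have short vector descriptions.

Ge, Kehne, and Vorobeychik (2025) showed that, for linear utilities, the dimension $d$ can take the place of $m$. They obtain distortion $\Theta(\sqrt d)$ when the rule knows the candidate embeddings, and $O(d)$ when it does not. These bounds assume sincere votes, and they leave strategic voters to future work. Their best bounds for rules that cannot be manipulated are $O(d)$, for a rule that ignores the votes, and $O(d^3)$ without embeddings, for random dictatorship.

Can dimension still replace the number of candidates once incentives matter? For unit-sum utilities, incentives cost very little. The harmonic rule is strategyproof, uses only rankings, and has distortion $O(\sqrt{m\log m})$ (Boutilier et al. 2015; Bhaskar, Dani, and Ghosh 2018). For linear utilities, however, Ge et al. show that its distortion is not bounded by any function of $d$. We find that the answer depends polynomially on both the ballot format and access to the embedding.

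**Summary of contributions.** Table 1 collects our bounds. With known embeddings, we introduce the *random ball rule*, in which a random voter picks her favorite lottery among those whose mean embedding lies in a Euclidean ball of random radius. It is strategyproof and has distortion $O(\sqrt{d\log d})$ (Theorem 3).

No strategyproof rule based on rankings comes close: all have distortion $\Omega(d^{8/15})$ (Theorem 6). Thus any two of ordinal ballots, strategyproofness, and distortion $d^{1/2+o(1)}$ are compatible, but the three together are not. To our knowledge, this is the first polynomial separation between cardinal and ordinal strategyproof rules in single-winner voting.

Rankings are nevertheless useful. Our *design rule* asks one voter for her favorite among at most $d$ sampled candidates, and has distortion $O(d^{2/3}\log^{1/3}d)$ (Theorem 4). This exponent is optimal among *universally strategyproof* rules, that is, lotteries over deterministic strategyproof rules (Theorem 5).

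With unknown embeddings, we show that random dictatorship has distortion at most $d^{3/2}$ (Theorem 7), and that no strategyproof rule beats it by more than a constant factor (Theorem 8). Its distortion was previously known only to lie between $\Omega(d)$ and $O(d^3)$.

| Embedding | Cardinal | Ordinal | Universal |
|---|---|---|---|
| Known | $O(\sqrt{d\log d})$ (Thm. 3) | $O(d^{2/3}\log^{1/3}d)$ (Thm. 4) | $O(d^{2/3}\log^{1/3}d)$ (Thm. 4) |
| | $\Omega(\sqrt d)$ (Thm. 2) | $\Omega(d^{8/15})$ (Thm. 6) | $\Omega(d^{2/3}/\log d)$ (Thm. 5) |
| Unknown (Thms. 7, 8) | $\Theta(d^{3/2})$ | $\Theta(d^{3/2})$ | $\Theta(d^{3/2})$ |

*Table 1: Optimal distortion of strategyproof rules. Theorem 2 is inherited from the unit-sum setting.*

**Further related work.** For unit-sum utilities, the optimal ordinal distortion is $\Theta(\sqrt m)$ without incentives (Boutilier et al. 2015; Ebadian et al. 2024). Bhaskar and Ghosh (2018) show that cardinal ballots improve strategyproof rules there by at most $O(\sqrt{\log m})$. For unit-range utilities, the optimal ordinal strategyproof distortion is $\Theta(m^{2/3})$ (Filos-Ratsikas and Miltersen 2014; Lee 2019). Filos-Ratsikas and Miltersen also separate cardinal from ordinal rules by a constant factor when $m=3$. Dobzinski and Dughmi (2009) separate universal truthfulness from truthfulness in expectation for polynomial-time auctions.

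In alignment, Kleine Buening et al. (2025) study strategyproof RLHF with linear rewards and prove a welfare loss linear in the number of labelers, in a model without our normalization. Wojtowicz et al. (2026) also study strategyproofness and random dictatorship under linear utilities. Our concern is the optimal dependence on $d$.

## 2 Model and Preliminaries

We use the $\ell^1$-normalized model of Ge et al. There are $n$ voters $V$ and $m$ candidates $C$, with repetitions allowed. Voter $v$ has utility $u_v(c)=v^\top c$. Superscripts denote coordinates and $\|\cdot\|$ is the Euclidean norm. We assume:

- **Non-negativity and normalization.** All voters and candidates lie in the simplex $\Delta_d\subset\mathbb R^d$, so utilities lie in $[0,1]$.
- **Expressiveness.** Every voter lies in the convex hull $K:=\mathrm{CH}(C)$.

In inner products with vectors of $\mathbb R^d$, a lottery stands for its mean embedding. Let $\bar v$ be the average voter. We write $\mathrm{UW}(x):=\bar v^\top x$ for the utilitarian welfare per voter, and $\mathrm{OPT}:=\max_{c}\mathrm{UW}(c)$.

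A *cardinal rule* is a Borel map from $n$ ballots in $\mathbb R^m$ to a lottery over $C$. The sincere ballot of $v$ is $u_v$. An *ordinal rule* receives strict rankings, with ties in utility broken arbitrarily. Any fixed tie-breaking order makes it a cardinal rule. With *known embeddings* the rule may depend on the vectors in $C$. With *unknown embeddings* it may depend only on $n$, $m$ and $d$. The distortion $\mathrm D(f)$ is the supremum of $\mathrm{OPT}/\mathrm{UW}(f)$ over all $d$-dimensional instances with sincere ballots.

**Definition 1 (Strategyproofness).** A cardinal rule $f$ is *strategyproof* if, for every voter and all ballots $w$ of the others,
$$u^\top f(u,w)\ge u^\top f(u',w)\qquad\text{for all }u,u'\in\mathbb R^m.$$
An ordinal rule is strategyproof if every ranking consistent with $u$ is a best report in the same sense. It is *universally strategyproof* if it is a fixed lottery over deterministic strategyproof ordinal rules.

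As is standard in voting, the definition covers all utility vectors, so incentives do not depend on the linear model being exactly right.

A rule is *unilateral* if it depends on only one voter's ballot, and *duple* if it only ever selects from one fixed pair of candidates.

**Theorem 1.** *(a) (Gibbard 1977) Every strategyproof ordinal rule is a finite mixture of strategyproof unilateral and duple rules.*

*(b) (Gibbard 1973; Satterthwaite 1975) Every deterministic strategyproof ordinal rule is duple, or returns a fixed voter's favorite from a fixed set of candidates, called its agenda.*

Let $x_0$ be the point of $K$ of least norm, and let $\eta:=\|x_0\|$.

**Lemma 1.** *Every voter has $v^\top x_0\ge\eta^2\ge1/d$. Moreover, $\mathrm{OPT}\le\|\bar v\|$.*

*Proof.* Optimality of $x_0$ gives $(v-x_0)^\top x_0\ge0$ for $v\in K$. The rest follows from Cauchy–Schwarz, since points of $\Delta_d$ have norm between $d^{-1/2}$ and $1$. ∎

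**Special case: unit-sum utilities.** Taking $C$ to be the standard basis gives the unit-sum model with $m=d$, so its lower bound applies here.

**Theorem 2 (Bhaskar and Ghosh 2018).** *For $C=\{e_1,\dots,e_d\}$, every strategyproof cardinal rule has distortion $\Omega(\sqrt d)$.*

## 3 Known Candidate Embeddings

### 3.1 Cardinal Rules

By expressiveness, $\bar v$ is itself the mean of a lottery. Its welfare is $\|\bar v\|^2\ge\mathrm{OPT}/\sqrt d$. Averaging the reports invites exaggeration, however. Can we offer a menu from which each voter *wants* to choose roughly her own vector?

**Definition 2 (Random Ball Rule, $f_{\rm RB}$).** Let $R:=\lfloor\log_2(1/\eta)\rfloor+1$. With probability $1/2$, use a fixed lottery with mean $x_0$. Otherwise draw a voter and a radius $\rho\in\{\eta,2\eta,\dots,2^{R-1}\eta\}$ uniformly. Among the lotteries whose mean has norm at most $\rho$, use one that is best for her ballot, breaking ties lexicographically.

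The menus do not depend on the ballots, so the rule is strategyproof. Over the whole ball, voter $v$ would choose $\rho v/\|v\|$. The next lemma shows that confining her to $K$ moves this choice by only $O(\eta)$, whatever the shape of $K$.

**Lemma 2.** *Let $v\in K$ and $\eta\le\rho\le\|v\|$. If $x$ maximizes $v^\top x$ over $\{x\in K:\|x\|\le\rho\}$, then $\bigl\|x-\rho v/\|v\|\bigr\|\le2\eta$.*

*Proof.* As $\lambda$ goes from $0$ to $1$, the Euclidean projection of $\lambda v$ onto $K$ moves continuously from $x_0$ to $v$. Choose $\lambda$ so that this projection $z$ has norm $\rho$. The projection inequality gives
$$\|x-z\|^2\le\|x-\lambda v\|^2-\|z-\lambda v\|^2=\bigl(\|x\|^2-\rho^2\bigr)-2\lambda v^\top(x-z)\le0,$$
where the last step uses the feasibility and optimality of $x$. Hence $x=z$.

Since $\lambda v+(1-\lambda)x_0\in K$, we have $\|z-\lambda v\|\le\eta$. It follows that $\bigl|\lambda\|v\|-\rho\bigr|\le\eta$, so $\lambda v$ is within $\eta$ of $\rho v/\|v\|$. ∎

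**Theorem 3.** *The distortion of $f_{\rm RB}$ on $C$ is at most $\max\{16,2\sqrt R\}/\eta$. In particular, $\mathrm D(f_{\rm RB})=O(\sqrt{d\log d})$.*

*Proof.* Write $\beta:=\|\bar v\|\ge\mathrm{OPT}$. The first branch has welfare at least $\eta^2$. If $\beta\le8\eta$, this already gives $\mathrm{UW}(f_{\rm RB})\ge\eta\beta/16$.

Suppose $\beta>8\eta$. For each voter $v$, one of the radii satisfies $\|v\|/2\le\rho\le\|v\|$. By Lemma 2, her choice at this radius has welfare at least $\frac12\bar v^\top v-2\eta\beta$. The other radii give non-negative welfare. Averaging over voters, the second branch has welfare at least $(\beta^2/2-2\eta\beta)/R\ge\beta^2/(4R)$. Therefore
$$\mathrm{UW}(f_{\rm RB})\ge\frac12\Bigl(\eta^2+\frac{\beta^2}{4R}\Bigr)\ge\frac{\eta\beta}{2\sqrt R}.$$
Finally, $\eta\ge d^{-1/2}$ by Lemma 1. ∎

### 3.2 Universally Strategyproof Rules

The random ball rule asks voters to compare lotteries. What is possible if they only choose among candidates?

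We sample candidates from an optimal experimental design. By the theorem of Kiefer and Wolfowitz (1960), every finite $C\subset\mathbb R^d$ carries a distribution $\pi$ such that
$$\max_{c\in C}\,(w^\top c)^2\le d\;\mathbb E_{c\sim\pi}\bigl[(w^\top c)^2\bigr]\qquad\text{for all }w\in\mathbb R^d.\tag{1}$$
Let $H_d$ be the $d$th harmonic number.

**Definition 3 (Design Rule, $f_{\rm Des}$).** Do one of the following, each with probability $1/3$.

1. Use a fixed lottery with mean $x_0$.
2. Draw a candidate from $\pi$.
3. Draw $k\in[d]$ with probability $1/(kH_d)$, draw $k$ candidates independently from $\pi$, and return a uniformly random voter's favorite among them.

This rule is universally strategyproof. Its third branch adapts the harmonic rule, with $\pi$-mass replacing rank.

**Theorem 4.** $\mathrm D(f_{\rm Des})\le(2H_d\,d^2)^{1/3}$.

*Proof.* Let $W_1,W_2,W_3$ be the welfare of the three branches, and let $a_v:=\mathbb E_{\pi}[u_v]$. Then $W_1\ge1/d$ and $W_2=\mathbb E_v[a_v]$. By (1), $(\max u_v)^2\le d\,a_v\max u_v$. Hence $a_v>0$ and $u_v(c)\le d\,a_v$ for all $c$.

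Fix $v$ and $c$, and let $q$ be the $\pi$-mass of $c$ together with the candidates $v$ ranks above it. Then $q\,u_v(c)\le a_v$. Given $k$, she selects $c$ with probability at least $k\pi(c)(1-q)^{k-1}$. Overall, she selects it with probability at least
$$\frac{\pi(c)}{H_d}\sum_{k=1}^d(1-q)^{k-1}\ge\frac{\pi(c)}{2H_d}\cdot\frac{u_v(c)}{a_v}.$$
Indeed, if $u_v(c)\le a_v$, the term $k=1$ suffices. Otherwise $\xi:=a_v/u_v(c)$ satisfies $\max\{q,1/d\}\le\xi<1$, and the sum is at least $(1-(1-\xi)^d)/\xi\ge1/(2\xi)$.

Let $w:=\mathbb E_v[v/\sqrt{a_v}]$ and let $c^*$ be an optimal candidate. By Cauchy–Schwarz and then (1),
$$2H_dW_3\ge\mathbb E_{c\sim\pi}\Bigl[\mathbb E_v[u_v(c)]\;\mathbb E_v[u_v(c)/a_v]\Bigr]\ge\mathbb E_{c\sim\pi}\bigl[(w^\top c)^2\bigr]\ge\frac{(w^\top c^*)^2}{d}.$$
Hölder's inequality and $u_v(c^*)\le1$ now give
$$\mathrm{OPT}^3\le\Bigl(\mathbb E_v\frac{u_v(c^*)}{\sqrt{a_v}}\Bigr)^2\,\mathbb E_v[u_v(c^*)a_v]\le2H_d\,d\,W_3W_2\le2H_d\,d^2\,W_1W_2W_3.$$
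By the AM–GM inequality, $W_1W_2W_3\le\mathrm{UW}(f_{\rm Des})^3$. ∎

The proof needs only linear utilities in $[0,1]$ and a fixed lottery of welfare at least $1/d$. If each voter's largest utility is $1$, then $\pi$ is such a lottery. So Lee's (2019) unit-range bound also extends from $m$ to $d$, up to $\log^{1/3}d$, for arbitrary real embeddings.

Both lower bounds in this section hide a small group with a shared interest among many unrelated voters, as in Boutilier et al. (2015) and Filos-Ratsikas and Miltersen (2014). We do the common calculation once.

Let $C'\subset\Delta_d$ use at most $d/2$ coordinates, and form $C$ by adding the basis vectors of all remaining coordinates. Let $(t,v)$ be a finitely supported random pair, consisting of a *target* $t$ and a voter $v\in\mathrm{CH}(C')$. Put $y_t:=\mathbb E[v\mid t]$. Let $\sigma_v$ be the ranking of $v$ under a fixed tie-breaking order.

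**Lemma 3.** *Let $n\ge d$, and let $f$ be a mixture of unilateral and duple ordinal rules on $C$. Suppose that*

- *$\max_c y_t^\top c\ge\omega$ for every $t$;*
- *every coordinate of $\mathbb E[v]$ is at most $a$;*
- *$\mathbb E[y_t^\top g(\sigma_v)]\le b$ for every unilateral component $g$ of $f$.*

*Then, for every $\varphi\in(0,1)$ with $\varphi n$ an integer,*
$$\mathrm D(f)\ge\frac{\varphi\,\omega}{4/d+2\varphi a+\varphi^2b}.$$

*Proof.* Let $I$ consist of the $\varphi n$ voters whose unilateral components have the least weight. Their combined weight is at most $\varphi$. Spread the other voters as evenly as possible over the added basis vectors. Each vector receives at most $3n/d$ of them, so they contribute at most $3/d$ to the welfare of any candidate.

Draw $t$, and draw the voters of $I$ independently from the law of $v$ given $t$. Then $\mathbb E[\mathrm{OPT}]\ge\varphi\omega$.

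We bound the expected contribution of $I$ to the welfare of each component. A duple component chooses from a fixed pair, and a unilateral component of a voter outside $I$ returns a fixed lottery. In both cases the contribution is at most $2\varphi a$. For a unilateral component of $j\in I$, the other members of $I$ are independent of $j$ given $t$, so the contribution is at most $\varphi b+1/n$. Thus
$$\mathbb E[\mathrm{UW}(f)]\le3/d+2\varphi a+\varphi(\varphi b+1/n).$$
The claim follows by taking expectations in $\mathrm{OPT}\le\mathrm D(f)\,\mathrm{UW}(f)$. ∎

In the first construction, a small agenda rarely contains a candidate that serves the target. A large agenda nearly always contains something that the voter privately prefers.

**Theorem 5.** *Every universally strategyproof rule has distortion $\Omega(d^{2/3}/\log d)$, even with known embeddings.*

*Proof.* For large $d$, set
$$k=\lceil4\log_2d\rceil,\qquad T=\lfloor d/4\rfloor,\qquad N=2\lceil kd^{2/3}\rceil,\qquad L=\lceil d^{1/3}/k\rceil.$$
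We use $T$ *topic* coordinates and $N$ *tag* coordinates. Each topic $t$ has $L$ *topic candidates* of the form $\frac12e_t+\frac1{2k}\sum_{i=1}^ke_{g_i}$, where all the tags $g_i$ are drawn independently and uniformly. The set $C'$ consists of these candidates and the $N$ tag basis vectors.

Fix an outcome of the draws with three properties.

1. Any set of at least $4N/k$ topic candidates uses more than half of the tags.
2. No tag is drawn more than six times for the same topic.
3. No tag is drawn more than $2kLT/N$ times in total.

Such an outcome exists. Since $TL\le d^2\le2^{k/2}$, the first property fails with probability at most $2^N(TL\,2^{-k})^{\lceil4N/k\rceil}\le2^{-N}$. The second fails with probability at most $TN(kL/N)^7=o(1)$. The third fails with probability $o(1)$ by Chernoff and union bounds, as $kLT/N=\Omega(d^{2/3}/k)$.

Let the target $t$ be a uniform topic, and let $\bar c_t$ be the average of its candidates. Draw independent uniform tags $p_1,\dots,p_k$ and set
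$$v=\delta\,\bar c_t+\frac{1-\delta}{k}\sum_{i=1}^ke_{p_i},\qquad\delta=\frac1{4k^2}.$$
In Lemma 3 we may take $\omega=\delta/4$ and, by property 3, $a=1/N$. By property 2, every tag coordinate of $y_t$ is at most $3\delta/(kL)+1/N$. Hence
$$y_t^\top c\le\delta\cdot\mathbf 1[c\text{ has topic }t]+O(\delta d^{-1/3}).$$

By Theorem 1(b), we need only bound the probability that $v$'s favorite from a fixed agenda $S$ has topic $t$. If $S$ contains fewer than $4N/k$ topic candidates, this probability is at most $4N/(kT)=O(d^{-1/3})$.

Otherwise, call a candidate *hit* if it has positive weight on some $p_i$. Hit candidates have utility at least $(1-\delta)/(2k^2)>\delta$, and all others have utility at most $\delta$. By property 1, except with probability $2^{-k}$, the agenda contains a hit candidate, and then the favorite is hit. Some candidate of topic $t$ is hit with probability at most $k^2L/N$. So the probability is again $O(d^{-1/3})$.

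Thus $b=O(\delta d^{-1/3})$. With $\varphi=\Theta(kd^{-1/3})$, the denominator in Lemma 3 is $O(1/d)$. The distortion is therefore $\Omega(d\varphi\delta)=\Omega(d^{2/3}/k)$. ∎

The bound also covers randomized scoring rules run on a random shortlist chosen independently of the ballots. Such a rule is a mixture of rules that choose uniformly among one voter's top $r$ shortlisted candidates. Keep each shortlisted candidate with probability $1/r$ and return her favorite survivor, or a fixed candidate if none survives. This is universally strategyproof and selects each of her top $r$ with probability at least $1/(er)$, so it loses at most a factor $e$ in welfare.

### 3.3 Ordinal Rules

A strategyproof unilateral rule need not be a lottery over agendas. Could a more elaborate ordinal rule match the random ball rule? We rule this out with an inequality that holds for all of them.

**Lemma 4.** *Let $g$ be a strategyproof one-voter ordinal rule, and let $X_1,\dots,X_r$ be disjoint nonempty sets of candidates. Suppose that ranking $\sigma_i$ places all of $\bigcup_{j\ne i}X_j$ above all of $X_i$. Then $\sum_i g(\sigma_i)(X_i)\le1$.*

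*Proof.* Define $G(S):=\max_\sigma g(\sigma)(S)$. Strategyproofness for the utility $\mathbf 1_S$ shows that $g(\sigma)(S)=G(S)$ whenever $S$ is an initial segment of $\sigma$.

Fix $i$. Let $A:=\bigcup_{j<i}X_j$, and let $B\supseteq A$ be the set of candidates that $\sigma_i$ places above all of $X_i$. Since $B$ is an initial segment,
$$g(\sigma_i)(X_i)\le G(B\cup X_i)-G(B).$$
Take a ranking $\tau$ in which both $A$ and $B\cup X_i$ are initial segments. Then
$$G(A)+G(B\cup X_i)=g(\tau)(A\cup X_i)+g(\tau)(B)\le G(A\cup X_i)+G(B).$$
So $g(\sigma_i)(X_i)\le G(A\cup X_i)-G(A)$, and these bounds telescope. ∎

We apply this to cells of a grid. A voter who values $\ell$ rows and $\ell$ columns can prefer every other cell of an $(\ell+1)\times(\ell+1)$ box to the target. She spreads her weight over only $2\ell$ lines, yet the target's probability falls below $1/\ell^2$.

**Theorem 6.** *Every strategyproof ordinal rule has distortion $\Omega(d^{8/15})$, even with known embeddings.*

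*Proof.* Let $s$ be the largest integer with $4s^{30}\le d$. We may assume $s\ge4$. Put $Z=s^{10}$ and take $Z$ disjoint grids, each of size $Z\times Z$. A *line* is a row or column of a grid. Give each cell and each line its own coordinate, which uses $Z^3+2Z^2\le d/2$ coordinates.

The set $C'$ contains the basis vector of every line and, for every cell $z$, the candidate
$$c_z=\Bigl(1-\frac2s\Bigr)e_z+\frac1s\bigl(e_{\mathrm{row}(z)}+e_{\mathrm{col}(z)}\bigr).$$

Let the target $t$ be a uniform cell. In its grid, choose uniformly two disjoint sets of lines that avoid $t$: a set $P$ of $s^3$ rows and $s^3$ columns, and a set $Q$ of $s^5$ rows and $s^5$ columns. Set
$$v=\delta\,c_t+\frac{1-\delta}{4s^3}\sum_{\ell\in P}e_\ell+\frac{1-\delta}{4s^5}\sum_{\ell\in Q}e_\ell,\qquad\delta=\frac1{6s^4}.$$
Then $y_t$ is $\delta c_t$ plus mass $1-\delta$ spread evenly over the other $2(Z-1)$ lines of the grid. In Lemma 3 we may take $\omega=\delta/4$ and, by symmetry, $a=Z^{-2}=s^{-20}$.

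The *neighbors* of $t$ are the two lines through $t$ and the other cells on those lines. A neighbor $c$ has $c_t^\top c\le1/s$, and every remaining candidate other than $c_t$ is orthogonal to $c_t$. Therefore
$$y_t^\top c\le\frac1Z+\delta\cdot\mathbf 1[c=c_t]+\frac\delta s\cdot\mathbf 1[c\text{ is a neighbor of }t].\tag{2}$$
Fix a strategyproof one-voter rule $g$. We bound the probabilities of the two events in (2).

*The target.* Condition on $Q$ and on the unordered set $P\cup\{\mathrm{row}(t),\mathrm{col}(t)\}$. Then $t$ is uniform among the $(s^3+1)^2$ cells where lines of this set cross, and $t$ determines $v$. Each of these cells other than $t$ lies on a line of $P$. Its utility is thus at least $(1-\delta)/(4s^4)>\delta\ge v^\top c_t$. Lemma 4, applied to these cells as singletons, shows that $g$ selects $c_t$ with probability at most $s^{-6}$.

*The neighbors.* Condition instead on $P$, on $\mathrm{col}(t)$, on the columns of $Q$, and on the unordered set $Y$ consisting of $\mathrm{row}(t)$ and the rows of $Q$. Then $\mathrm{row}(t)$ is uniform in $Y$ and determines $v$. Its weight in $v$ is $\delta/s=1/(6s^5)$, strictly less than that of every other row in $Y$.

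Split the grid's columns other than $\mathrm{col}(t)$ into three classes: those in $P$, those in $Q$, and the rest. Columns in one class have equal weight in $v$. Fix a class $J$, and for $i\in Y$ let $X_i$ be the cells of row $i$ with column in $J$. The utility of such a cell is $1/s$ times the total weight of its two lines. So when $i=\mathrm{row}(t)$, all of $X_i$ is ranked below every other $X_{i'}$. Lemma 4 shows that $X_{\mathrm{row}(t)}$ has probability at most $s^{-5}$.

The same argument applies to $X_i=\{e_i\}$, and again with rows and columns exchanged. Altogether, $g$ selects a neighbor with probability at most $8s^{-5}$.

By (2), we may take $b=s^{-10}+9\delta s^{-6}\le3s^{-10}$. Apply Theorem 1(a) and Lemma 3 with $\varphi=\Theta(s^{-10})$. The numerator is $\Omega(s^{-14})$ and the denominator is $O(s^{-30})$. Hence the distortion is $\Omega(s^{16})=\Omega(d^{8/15})$. ∎

The candidates in this proof are linearly independent. Given any $u\in\mathbb R^m$, we can therefore choose $w$ with $w^\top c=u(c)$ for all $c$. For small $\tau>0$, normalizing $\mathbf 1+\tau w$ gives a vector in $\Delta_d$ whose utilities are a positive affine transformation of $u$. So Theorem 6 holds even if strategyproofness is required only for linear utilities with $v\in\Delta_d$.

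## 4 Unknown Candidate Embeddings

The rules above use the embedding to build their menus. Without it, we can still use random dictatorship, $f_{\rm RD}$, which returns the favorite of a uniformly random voter.

**Theorem 7.** $\mathrm D(f_{\rm RD})\le d^{3/2}$.

*Proof.* Let $c_v$ be the favorite of $v$. By Lemma 1, $M_v:=v^\top c_v$ lies in $[1/d,1]$. Two applications of Cauchy–Schwarz give
$$\mathrm{UW}(f_{\rm RD})=\sum_i\mathbb E_v[v^i]\,\mathbb E_v[c_v^i]\ge\sum_i\Bigl(\mathbb E_v\sqrt{v^ic_v^i}\Bigr)^2\ge\frac1d\Bigl(\mathbb E_v\sum_i\sqrt{v^ic_v^i}\Bigr)^2\ge\frac1d\bigl(\mathbb E_v\sqrt{M_v}\bigr)^2.$$
Now multiply the bounds $\mathbb E_v\sqrt{M_v}\ge d^{-1/2}$ and $\mathbb E_v\sqrt{M_v}\ge\mathbb E_vM_v\ge\mathrm{OPT}$. ∎

Can a rule do better by inferring the geometry from the ballots? A cardinal rule sees the entire utility matrix, so it even knows the optimal candidate. Strategyproofness prevents it from using this knowledge.

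**Theorem 8.** *With unknown embeddings, every strategyproof cardinal rule has distortion $\Omega(d^{3/2})$.*

Ge et al. observe that cloning candidates pushes certain scoring rules toward random dictatorship. We extend this idea to all strategyproof rules. Theorem 1 does not apply to cardinal ballots, while the related results of Hylland (1980) and Barberà, Bogomolnaia, and van der Stel (1998) assume unanimity and smoothness, respectively. We use the following substitute, proved in Appendix A.

For a function of the ballots, let $S_j$ average its values at $u_j$ and $-u_j$. Let $T_j$ average it with $u_j$ replaced by a standard Gaussian vector.

**Lemma 5.** *If $f$ is strategyproof, then $(S_j-T_j)f$ agrees almost everywhere with a function of $u_j$ alone.*

For a ballot $u_i$ without ties, the *depth* $r_i(c)$ is the position of $c$ counted from the nearer end of the ranking, starting at $1$.

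**Lemma 6.** *Let $f$ be strategyproof and symmetric under relabeling voters and candidates. There is a function $\alpha:\mathbb R^m\to\mathbb R^m$ such that, for almost every profile, every voter $j$, every $c\in C$ and every $A\subseteq C$,*
$$\alpha_c(u_j)\le\frac1{r_j(c)},\qquad\sum_{c'\in A}\alpha_{c'}(u_j)\le\frac1n,\qquad f_c\le2\alpha_c(u_j)+2^n\Bigl(\frac1m+\sum_{i\ne j}\frac1{r_i(c)}\Bigr).$$

*Proof.* Let $\bar f(u)$ be the expected output when one ballot is $u$ and the others are independent standard Gaussians. By symmetry, $T_1\cdots T_nf$ is the uniform lottery $\mathbf 1/m$. Averaging out the other ballots in Lemma 5 gives, almost everywhere,
$$(S_j-T_j)f=\alpha(u_j),\qquad\alpha(u):=\tfrac12\bigl(\bar f(u)+\bar f(-u)\bigr)-\mathbf 1/m.$$

The one-voter rule $\bar f$ is strategyproof and symmetric. Comparing $u$ with the ballot that swaps $c$ and $c'$ shows that $u(c')>u(c)$ implies $\bar f_{c'}(u)\ge\bar f_c(u)$. So a candidate in position $r$ has probability at most $1/r$. Applying this to $u_j$ and $-u_j$ proves the first inequality.

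Operators on different ballots commute. Replacing $T_i$ by $S_i$ one index at a time therefore yields
$$S_1\cdots S_nf=\mathbf 1/m+\sum_i\alpha(u_i)\quad\text{almost everywhere}.\tag{3}$$
The left side is a lottery. If $\sum_{c'\in A}\alpha_{c'}>1/n$ on a set of positive measure, taking all $n$ ballots from that set would contradict (3). This proves the second inequality.

Finally, $T_jS_j=T_j$ and $T_j\alpha(u_j)=0$. Using $f\ge0$ and applying $T_j$ to (3), we get
$$T_jf\le2^{n-1}\Bigl(\prod_{i\ne j}S_i\Bigr)T_jf=2^{n-1}\Bigl(\mathbf 1/m+\sum_{i\ne j}\alpha(u_i)\Bigr).$$
Together with $f\le2S_jf=2\alpha(u_j)+2T_jf$ and the first inequality, this proves the third. ∎

*Proof of Theorem 8.* Averaging over relabelings preserves strategyproofness and, with unknown embeddings, does not increase distortion. So assume $f$ is symmetric.

*The instance.* Let $q=\lfloor(d-3)/3\rfloor$ and $h=\lfloor\sqrt q\rfloor$. Divide the coordinates into $2q$ *private* coordinates, $F\ge q$ *filler* coordinates, and three more, named $*$, $+$ and $-$. All candidates are basis vectors. For a large integer $k$, take:

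- one copy of $e_*$ and of each filler vector;
- $k$ copies of each private vector;
- $k^2$ copies of each of $e_+$ and $e_-$.

Thus $K=\Delta_d$.

There are $n=q(h+1)$ voters, each with a *center*. Each of the first $q$ private coordinates $p$ belongs to one *strong* voter, with center $\frac23e_p+\frac13e_*$. Each remaining private coordinate $p$ belongs to $h$ *weak* voters, with center $(2e_p+\sum_{i\text{ filler}}e_i)/(F+2)$.

Fix a small $\theta>0$. Draw each voter independently and uniformly from a small closed $(d-1)$-dimensional ball in $\Delta_d$, within $\ell^1$ distance $\theta$ of her center. Choose the ball so that, throughout it, her own private coordinate is strictly largest, coordinate $-$ is strictly smallest, and coordinate $+$ exceeds all other private coordinates. This is possible because $+$, $-$ and the other private coordinates vanish at her center.

*Passing to generic ballots.* Sincere profiles form a null set, so we must perturb them before using Lemma 6. Let $\Lambda:\mathbb R^d\to\mathbb R^m$ send a voter to her ballot. Then $\Lambda^\top f$ lists the total probability of the copies of each basis vector.

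Fix a voter and the other ballots $w$. The function $\psi(u):=\max_{u'}u^\top f(u',w)$ is convex and positively homogeneous, and $f(u,w)$ is a subgradient at $u$. The points where $\psi\circ\Lambda$ is not differentiable form a null cone, so it is differentiable at almost every $v\in\Delta_d$.

At such a $v$, consider any limit point $x$ of $f(\Lambda v+\tau z,w)$ as $\tau\to0$. It is a subgradient of $\psi$ at $\Lambda v$, and hence
$$\Lambda^\top x=\nabla(\psi\circ\Lambda)(v)=\Lambda^\top f(\Lambda v,w).$$
By bounded convergence, adding independent uniform noise from a small enough cube to this voter's ballot changes $\mathbb E[\Lambda^\top f]$ by as little as we wish. Do this for the voters one at a time, with total change at most $1/k$, and without reversing any strict preference. The resulting profile has a density, so Lemma 6 holds almost surely.

*The probabilities.* Let $k\to\infty$ with $d$ and $n$ fixed. The fillers and $e_*$ have depth at least $k$ on every ballot, since they lie between the voter's own private copies and the copies of $e_-$. By Lemma 6, their total probability tends to $0$.

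Let $A$ be the $k$ private copies of a strong voter $j$. On every other ballot they lie between the copies of $e_+$ and $e_-$, and so have depth at least $k^2$. Lemma 6 bounds the probability of $A$ by $2/n+2^nn/k$. By the previous step, both conclusions hold in expectation for the sincere profile, up to $o(1)$.

*The welfare.* At the centers, the sum of utilities is $q/3$ for $e_*$, is $2/3$ for a strong private vector, is at most $2h/q$ for a weak private vector, and is $0$ for $e_\pm$. The true sums differ from these by at most $n\theta$. Thus $n\,\mathrm{OPT}\ge q/3-n\theta$, while
$$n\,\mathbb E[\mathrm{UW}(f)]\le q\cdot\frac2n\cdot\frac23+\frac{2h}q+n\theta+o(1)=O(q^{-1/2})+n\theta+o(1).$$
Taking $\theta$ small and then $k$ large gives $\mathrm D(f)=\Omega(q^{3/2})=\Omega(d^{3/2})$. ∎

## 5 Conclusion

The $\sqrt d$ guarantee of linear social choice survives strategic voting, up to a factor $\sqrt{\log d}$, when the rule has both the candidate embeddings and cardinal ballots. Giving up either costs a polynomial factor. In particular, knowing the embedding improves the optimal strategyproof distortion by nearly a factor of $d$.

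We have determined the exponent in five of the six entries of Table 1. For ordinal rules with known embeddings, we show only that it lies between $8/15$ and $2/3$. Logarithmic gaps remain in the other two entries of that row. It would also be interesting to know how quickly the lower bounds weaken when strategyproofness is only approximate.

## A Omitted Proofs

*Proof of Lemma 5.* Fix a voter $i\ne j$ and all ballots except those of $j$ and $i$. Write the output as $f(u,w)$, where $u$ is $j$'s ballot and $w$ is $i$'s.

By strategyproofness, $u^\top f(u,w)$ is convex and Lipschitz in $u$, with gradient $f(u,w)$ for almost every $u$. Likewise, $w^\top f(u,w)$ is convex and Lipschitz in $w$, with gradient $f(u,w)$ for almost every $w$.

Let $u$ be standard Gaussian. For a multi-index $\gamma\in\mathbb Z_{\ge0}^m$, let $\mathrm{He}_\gamma$ be the corresponding product of probabilists' Hermite polynomials, and define
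$$A_\gamma(w):=\mathbb E_u\bigl[\mathrm{He}_\gamma(u)\,u^\top f(u,w)\bigr].$$
Gaussian integration by parts gives
$$A_{\gamma+e_c}(w)=\mathbb E_u\bigl[\mathrm{He}_\gamma(u)\,f_c(u,w)\bigr].\tag{4}$$
In particular, $A_\gamma$ is bounded whenever $|\gamma|\ge1$.

All derivatives below are in $w$, in the sense of distributions. By (4), the vector field $(A_{\gamma+e_c})_c$ is the gradient of $\mathbb E_u[\mathrm{He}_\gamma(u)\,w^\top f(u,w)]$. Hence
$$\partial_bA_{\gamma+e_c}=\partial_cA_{\gamma+e_b}.\tag{5}$$
Next, substitute the recurrence $u_c\mathrm{He}_\gamma=\mathrm{He}_{\gamma+e_c}+\gamma_c\mathrm{He}_{\gamma-e_c}$ into the definition of $A_\gamma$ and use (4). This gives
$$\sum_cA_{\gamma+2e_c}=(1-|\gamma|)\,A_\gamma.\tag{6}$$
Applying (5) twice and then (6), we obtain
$$\sum_c\partial_c^2A_{\gamma+e_b+e_{b'}}=\partial_b\partial_{b'}\sum_cA_{\gamma+2e_c}=(1-|\gamma|)\,\partial_b\partial_{b'}A_\gamma.\tag{7}$$

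If $|\gamma|=1$, the right side of (7) vanishes. So every coefficient of order three is bounded and weakly harmonic on $\mathbb R^m$. By Weyl's lemma and Liouville's theorem, it is constant almost everywhere. If the coefficients of some odd order are constant, then (7) shows in the same way that those of the next odd order are constant. Thus $A_\gamma$ is almost everywhere constant for every odd $|\gamma|\ge3$.

By (4), each Hermite coefficient of $f$ in $u_j$ of positive even degree is almost everywhere constant in $i$'s ballot. This holds for every $i\ne j$ and every value of the remaining ballots. By Fubini's theorem, each such coefficient is almost everywhere constant in all the other ballots jointly.

Finally, $S_j$ keeps the Hermite terms of even degree in $u_j$, and $T_j$ keeps the term of degree zero. So $(S_j-T_j)f$ is the sum, in Gaussian $L^2$, of the terms of positive even degree. Their coefficients are constants, which proves the lemma. ∎
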